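# How many outputs does a loss function need to learn a value function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning estimates a value function from single transitions, but for a non-reversible Markov chain it is not gradient descent on a loss. Fitted value iteration (FVI) does minimize losses, but it must fit $T$ functions to reach a relative error of $\gamma^T$, where $\gamma$ is the discount factor. This work determines how far that trade-off can be improved for on-policy data. Among smooth, non-degenerate losses that see each state through $T$ learnt outputs, the smallest worst-case relative error is shown to lie between $\rho^T$ and $2\rho^T$, where
$$\rho=\frac{\gamma}{1+\sqrt{1-\gamma^2}}.$$
The number of outputs therefore grows with the square root of the horizon, with no assumption of reversibility or mixing. The upper bound is attained by a single convex loss. It is also attained by $T$ successive least-squares fits, which can be restricted to any closed convex function class. Moreover, it is shown that ordinary regressions cannot improve on $\gamma^T$, and that a nearly logarithmic dependence on the accuracy persists for losses with arbitrary access to the states.

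## 1 Introduction

Much of machine learning consists of choosing a loss, averaging it over data, and minimizing the result. This approach needs only an optimizer and can be combined with almost any model class. It is therefore important to know which quantities can be learnt in this way, and how many auxiliary quantities have to be learnt alongside them (Frongillo et al., 2016; Frongillo & Kash, 2021). This paper studies that question for the value function of reinforcement learning (RL).

TD learning is the standard method for estimating values from single transitions. Its update is generally not a gradient (Barnard, 1993). The squared TD error has the wrong minimizer, and correcting it requires two independent successors of each state, which is known as the *double sampling problem* (Baird, 1995; Sutton & Barto, 2018, Chapter 11). The usual remedies go beyond the minimization of a loss on one transition. They use saddle points or coupled updates (Sutton et al., 2009; Dai et al., 2018), or losses on pairs of transitions (Feng et al., 2019).

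FVI uses only losses on single transitions, but it needs many functions. Each is regressed on the Bellman backup of the one before (Munos & Szepesvári, 2008), and they can also be trained as the outputs of one network (De Asis et al., 2020; Vincent et al., 2025). The error after $T$ functions is $\gamma^T$, so $T$ must be proportional to the horizon $1/(1-\gamma)$.

For both methods, more is known when the chain is reversible. Firstly, TD learning is then a gradient descent, so that one function suffices (Ollivier, 2018). Secondly, momentum then reduces the number of value iterations to the square root of the horizon (Goyal & Grand-Clément, 2023). For general chains, however, first-order methods need a number of steps that is linear in the horizon (Goyal & Grand-Clément, 2023; Li et al., 2023). This leaves open how well a loss with $T$ outputs can approximate the value function of an arbitrary chain. To the author's knowledge, no rate better than $\gamma^T$ has been established, and neither has a lower bound that applies to general losses.

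The current paper answers this question up to a factor of two for smooth, non-degenerate losses. Section 2 defines the problem. Section 3 splits the Bellman equation into parts that are even and odd under time reversal, and uses them to construct a sequence of losses. Section 4 states the upper and lower bounds, and Section 5 discusses their scope and their relation to earlier work. All proofs are in the appendices.

## 2 Value estimation

### 2.1 Markov reward processes

A *transition* is a random triple $(s,R,s')$ consisting of a state, a square-integrable reward, and a next state. The data are assumed to be *on-policy*, meaning that $s$ and $s'$ have the same distribution $\pi$. Within expectations and losses, $f$ abbreviates $f(s)$ and $f'$ abbreviates $f(s')$. The norm of $L^2(\pi)$ is written $\|\cdot\|_\pi$.

Let $(Pf)(s)=\mathbb E[f'\mid s]$ and $r(s)=\mathbb E[R\mid s]$. For $\gamma\in(0,1)$, the value function is
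$$v=(I-\gamma P)^{-1}r .$$
More generally, let $\mathcal F\subseteq L^2(\pi)$ be non-empty, closed and convex. The map $f\mapsto r+\gamma Pf$ followed by projection onto $\mathcal F$ is a contraction. Its fixed point $v_{\mathcal F}\in\mathcal F$ is the *TD solution*, and is characterized by
$$\mathbb E\big[(R+\gamma v_{\mathcal F}'-v_{\mathcal F})(f-v_{\mathcal F})\big]\le 0\qquad\text{for all } f\in\mathcal F \tag{1}$$
(see Bertsekas, 2011). If $v\in\mathcal F$, then $v_{\mathcal F}=v$.

Errors are mainly measured in the norm used by Ollivier (2018),
$$\|f\|_*^2=(1-\gamma)\,\mathbb E[f^2]+\frac{\gamma}{2}\,\mathbb E[(f'-f)^2], \tag{2}$$
which satisfies $(1-\gamma)\|f\|_\pi^2\le\|f\|_*^2\le(1+\gamma)\|f\|_\pi^2$. Bounds in $\|\cdot\|_\pi$ are given as well.

### 2.2 Losses on single transitions

A *scheme with $T$ outputs* learns a function $\theta$ from states to $\mathbb R^T$ and returns the estimate $\hat v(s)=\psi(\theta(s))$. The outputs are divided into consecutive *stages*. Each stage chooses its own outputs, among all functions of the state, by minimizing
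$$\mathbb E\,\ell\big(\theta(s),R,\theta(s')\big).$$
The loss $\ell$ can differ between stages. It depends only on the outputs of the current stage and on those of earlier stages, which are held fixed. The losses and the read-out $\psi$ may depend on $\gamma$, but not on the chain.

Two cases are of particular interest. A scheme with one stage is a single loss, minimized jointly over all outputs and without any frozen targets. A scheme with $T$ stages fits one function at a time. FVI is of the second kind, with losses $(\theta_j-R-\gamma\theta_{j-1}')^2$ and $\theta_0=0$.

A scheme has *accuracy* $\varepsilon$ in a given norm if
$$\|\hat v-v\|\le\varepsilon\|v\|$$
for every finite irreducible chain and every reward function $R=R(s,s')$. For example, FVI has accuracy $\gamma^T$ in $\|\cdot\|_\pi$.

### 2.3 Regularity

Counting outputs is only meaningful under some restriction, since a discontinuous code can store many real numbers in one. This paper uses the usual conditions of smooth M-estimation. A scheme is called *regular* if:

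1. its losses are $C^2$ and its read-out is $C^1$;
2. for every finite irreducible chain and all reward functions sufficiently close to zero, each stage has a unique minimizer, which depends continuously on the rewards and at which the Hessian is positive definite.

Regular losses need not be quadratic or convex.

## 3 Slowness and time reversal

### 3.1 Even and odd parts of the Bellman equation

The following constants are used throughout:
$$w=\sqrt{1-\gamma^2},\qquad \rho=\frac{\gamma}{1+w},\qquad \Lambda=\sqrt{\frac{1+\gamma}{1-\gamma}} .$$
They satisfy
$$1-w=\gamma\rho,\qquad \gamma(1+\rho^2)=2\rho,\qquad \Lambda=\frac{1+\rho}{1-\rho}. \tag{3}$$

For two functions and one transition, define
$$Q(f,g)=\tfrac12(fg+f'g')-\tfrac\gamma2(fg'+f'g),\qquad K(f,g)=\tfrac\gamma2(fg'-f'g).$$
Exchanging $s$ and $s'$ preserves $Q$ and changes the sign of $K$. Since the data are on-policy,
$$\mathbb E[(f-\gamma f')g]=\mathbb E\,Q(f,g)+\mathbb E\,K(f,g). \tag{4}$$
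The first term on the right is the inner product $\langle f,g\rangle_*$ belonging to (2).

The quantity $\mathbb E[(f'-f)^2]$ in (2) is the objective of slow feature analysis (Wiskott & Sejnowski, 2002). On a finite chain its matrix is $2\,\mathrm{diag}(\pi)(I-P_{\rm add})$, where $P_{\rm add}$ is the average of $P$ and its time reversal (Seabrook & Wiskott, 2024). The loss $\frac12Q(f,f)-Rf$ therefore has the minimizer $(I-\gamma P_{\rm add})^{-1}r$. In words, one minimization solves the Bellman equation of the reversibilized chain, however long the horizon is.

What remains is the odd part $K$. Relative to $Q$, its size is at most $\gamma/w$, which is of the order of the square root of the horizon:

**Theorem 3.1.1.** *For every transition and all functions $f,g$,*
$$w\,|K(f,g)|\le\gamma\sqrt{Q(f,f)\,Q(g,g)}.$$
*Consequently, $w\,|\mathbb E\,K(f,g)|\le\gamma\|f\|_*\|g\|_*$ (proof: see Appendix A).*

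### 3.2 Definition of leapfrog value iteration

This suggests keeping $Q$ inside the minimization and evaluating $K$ on functions that have already been fitted. Starting from $u_0=u_1=0$, stage $j=1,\dots,T$ chooses $f_j\in\mathcal F$ to minimize the expectation of
$$\ell_j(f)=\tfrac12Q(f,f)-(1-w)\,Q(u_{j-1},f)+w\,K(u_j,f)-wRf, \tag{5}$$
and then sets
$$u_{j+1}=(1+\rho^2)f_j-\rho^2u_{j-1}. \tag{6}$$
The estimate is $f_T$. This procedure is referred to as *leapfrog value iteration* (LVI). Each $u_j$ is a fixed linear combination of $f_1,\dots,f_{j-1}$. Thus, when $\mathcal F$ contains all functions, LVI is a regular scheme with $T$ outputs.

Each stage is a least-squares problem. With $\bar f=(f+f')/2$ and $\dot f=f'-f$, the loss $2\ell_j(f)$ equals
$$(1-\gamma)(\bar f-y_1)^2+\frac{1+\gamma}{4}(\dot f-y_2)^2$$
up to terms that do not involve $f$, where
$$y_1=(1-w)\bar u_{j-1}+\frac{w}{1-\gamma}\Big(R+\frac\gamma2\dot u_j\Big),\qquad y_2=(1-w)\dot u_{j-1}-\frac{2w}{1+\gamma}(R+\gamma\bar u_j).$$
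LVI therefore fits both the level of a function and its change across a transition.

## 4 Results

Section 4.1 bounds the error of LVI and converts it into a single loss. Section 4.2 presents three lower bounds, and Section 4.3 compares the resulting numbers of outputs.

### 4.1 Upper bounds

The results of this section hold on any measurable state space.

**Theorem 4.1.1.** *Let $\mathcal F$ be non-empty, closed and convex. Suppose that each $f_j$ lies within distance $\eta$, in $\|\cdot\|_*$, of the minimizer of $\mathbb E\,\ell_j$ over $\mathcal F$. Then*
$$\|f_T-v_{\mathcal F}\|_*\le\frac{2\rho^T}{\sqrt{1+\rho^2}}\,\|v_{\mathcal F}\|_*+\Lambda\eta . \tag{7}$$
*If $0\in\mathcal F$, then also*
$$\|f_T-v_{\mathcal F}\|_\pi\le\frac{2\rho^T\|r\|_\pi+\sqrt2\,\eta}{1-\gamma} \tag{8}$$
*(proof: see Appendix B.1).*

This result has three useful consequences. Firstly, (8) has the same form as the classical bound for FVI, with $\gamma^T$ replaced by $2\rho^T$. The faster rate therefore does not increase the order of the sensitivity to fitting errors.

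Secondly, taking $\mathcal F=L^2(\pi)$ gives a guarantee for any model, including a neural network, that brings each expected loss within $\eta^2/2$ of its unrestricted minimum.

Thirdly, the theorem applies directly to data. If a trajectory is closed by one transition from its last state to its first, its empirical distribution is on-policy. LVI then converges at rate $\rho$ to the TD solution of that data set.

The stages can also be merged, which removes the frozen targets:

**Theorem 4.1.2.** *Let $\lambda\in(0,1]$ and $\delta=\lambda/(100\Lambda)$. Express each $u_j$ through (6) in terms of $\theta=(f_1,\dots,f_T)$. Then*
$$\ell=\sum_{j=1}^T\delta^j\,\ell_j(f_j) \tag{9}$$
*is a strictly convex quadratic function of $(\theta(s),\theta(s'))$. The joint minimizer of its expectation over $L^2(\pi)^T$ satisfies*
$$\|f_T-v\|_*\le\Big(\frac{2\rho^T}{\sqrt{1+\rho^2}}+\lambda\Big)\|v\|_*$$
*(proof: see Appendix B.2).*

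For small enough $\lambda$, this is a regular one-stage scheme with accuracy $2\rho^T$.

### 4.2 Lower bounds

No other choice of losses, stages or read-out improves the rate:

**Theorem 4.2.1.** *If a regular scheme with $T$ outputs has accuracy $\varepsilon$ in $\|\cdot\|_*$ or in $\|\cdot\|_\pi$, then $\varepsilon\ge\rho^T$ (proof: see Appendix C.2).*

The reason is that a Hessian is symmetric. Consider random walks on a ring with a drift parameter $t$. The response of a scheme to a small periodic reward is a rational function of $t$, and symmetry forces its poles to be real. The response of the true value function has a pole on the imaginary axis. A limited number of real poles can only imitate this up to an error of $\rho^T$.

The next result identifies the term responsible for the improvement over FVI. Call a scheme *uncoupled* if the loss of each stage satisfies $\partial^2\ell/\partial\theta_i\partial\theta_l'=0$ whenever outputs $i$ and $l$ both belong to that stage. This includes ordinary regression on any targets built from rewards and earlier outputs, such as FVI with momentum or anchoring.

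**Theorem 4.2.2.** *If a regular uncoupled scheme with $S$ stages has accuracy $\varepsilon$ in $\|\cdot\|_*$ or in $\|\cdot\|_\pi$, then $\varepsilon\ge\gamma^S$ (proof: see Appendix C.3).*

A term that ties the outputs being fitted at $s$ to those being fitted at $s'$, as the slowness objective does, is therefore necessary.

The schemes above see a state only through its outputs. A more powerful loss could be designed for one particular set of $n$ states. A *state-aware loss* has the form $\ell(\theta;s,R,s')$ with one parameter vector $\theta\in\mathbb R^k$, and it has a read-out $\psi:\mathbb R^k\to\mathbb R^n$. It is called regular under the conditions of Section 2.3, with continuity required in both $P$ and $R$. The loss (9) is an example with $k=nT$.

**Theorem 4.2.3.** *Suppose that a regular state-aware loss with $k$ parameters has accuracy $\varepsilon\in(0,1)$ in $\|\cdot\|_\pi$ for all doubly stochastic $n\times n$ matrices with positive entries. Then, for every integer $m$ with $8\le m\le n$,*
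$$k\ \ge\ \frac{n}{64}\,\min\Big\{m,\ \frac{8\log(1/\varepsilon)}{\log(6m/\gamma)}\Big\}$$
*(proof: see Appendix C.4).*

For fixed $\gamma$ and small $\varepsilon$, choosing $m\approx\min\{n,\log(1/\varepsilon)\}$ gives
$$k=\Omega\Big(n\min\Big\{n,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}\Big).$$
The loss (9) has $O(n\log(1/\varepsilon))$ parameters, and learning the whole model takes $O(n^2)$. The better of these two is thus optimal up to a factor of $\log\log(1/\varepsilon)$.

### 4.3 Comparison

Since $\log(1/\rho)=\operatorname{arcosh}(1/\gamma)$, Theorems 4.1.2 and 4.2.1 give the following.

**Corollary 4.3.1.** *Let $T^*$ be the smallest number of outputs of a regular scheme with accuracy $\varepsilon\in(0,1)$ in $\|\cdot\|_*$. Then*
$$\Big\lceil\frac{\log(1/\varepsilon)}{\operatorname{arcosh}(1/\gamma)}\Big\rceil\le T^*\le\Big\lceil\frac{\log(2/\varepsilon)}{\operatorname{arcosh}(1/\gamma)}\Big\rceil .$$
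*The same bounds hold if only one-stage schemes are allowed.*

As $\gamma\to1$, the denominator is asymptotic to $\sqrt{2(1-\gamma)}$. Table 1 evaluates the bounds.

| $\gamma$ | Uncoupled schemes need at least | All regular schemes need at least | LVI needs at most |
|---|---|---|---|
| 0.9 | 44 | 10 | 12 |
| 0.99 | 459 | 33 | 38 |
| 0.999 | 4603 | 103 | 119 |

*Table 1: Numbers of outputs for accuracy $\varepsilon=0.01$ in $\|\cdot\|_*$.*

## 5 Discussion

### 5.1 Key contributions

This paper determines the cost of learning a value function by minimizing regular losses on single on-policy transitions. Each additional output can reduce the worst-case error by a factor of $\rho$, and no faster geometric rate is possible. Compared with FVI, this replaces the horizon by its square root for all chains. The rate is retained under convex constraints, is stable under inexact minimization, and can be achieved by one convex loss.

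### 5.2 Relation to prior work

#### 5.2.1 Conceptual relations

The closest work in RL is that of Ollivier (2018), which treats the case $\mathbb E\,K=0$. The symmetric part of the TD operator also underlies the analysis of Liu and Olshevsky (2021). Brandfonbrener and Bruna (2020) compare it with the antisymmetric part to obtain conditions under which nonlinear TD converges. These studies analyze the TD update itself, whereas the current paper optimizes over losses.

Other accelerations of value iteration assume a restricted spectrum (Akian et al., 2022) or an approximate model (Rakhsha et al., 2022), or they improve the Bellman residual while keeping the asymptotic rate $\gamma$ (Lee & Ryu, 2023). LVI resembles the operator splitting of Rakhsha et al., with the reversibilized chain as the approximate model. The difference is that this model is supplied by the loss and never has to be estimated. There is no conflict with first-order lower bounds, since a stage of LVI solves a symmetric problem and is not a single Bellman backup. Theorem 4.2.2 is the counterpart of those bounds in the present setting.

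Counting the parameters of a loss is the subject of elicitation complexity (Frongillo & Kash, 2021). Jia (2026) recently used central moments to show that this count can exceed the number of estimating equations by an unbounded amount. Those results concern exact recovery, while the results here describe how the count depends on the accuracy and the horizon.

#### 5.2.2 Technical relations

Preconditioning a linear system by its symmetric part is due to Concus and Golub (1976) and Widlund (1978). Without constraints, the sequence $u_j$ is a version of their recurrence with constant coefficients. For linear classes, the rate $\rho$ can therefore also be obtained by combining Widlund's analysis with Theorem 3.1.1. Related splittings for monotone equations are studied by Chen and Wei (2023). The quadratic form in Appendix B.1 is adapted from the energy of the Crank–Nicolson leapfrog method (see Layton & Trenchea, 2012), and it is what preserves the rate under convex constraints.

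Reducing a class of algorithms to an approximation problem is a standard route to lower bounds (e.g. Arjevani et al., 2016). Lemma C.1.1 is a form of the Bernstein–Walsh inequality with prescribed poles (Walsh, 1969). The step specific to this paper is that minimizing arbitrary regular losses produces rational functions whose poles are all real.

### 5.3 Future perspectives

The results have several limitations. Firstly, they count outputs and minimizations, and do not establish a saving in arithmetic operations or samples. In particular, the weights in (9) decay geometrically, so the staged form is the more suitable one for computation.

Secondly, the upper bounds concern on-policy evaluation. Whether a square-root dependence is possible for off-policy data or for control remains open.

Thirdly, the lower bounds use the response to small rewards. They do not cover non-smooth or degenerate losses, or guarantees that allow a fixed additive error. For state-aware losses, the optimal dependence on $\gamma$ is also not determined here.

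Lastly, longer segments of trajectories change the problem. With segments of $m$ steps, LVI can be applied to $m$-step returns with discount factor $\gamma^m$. It would be interesting to know whether this is optimal among all losses on such segments.

## Appendix A: Even and odd parts

**Theorem 3.1.1.** *For every transition, $w|K(f,g)|\le\gamma\sqrt{Q(f,f)Q(g,g)}$, and hence $w|\mathbb EK(f,g)|\le\gamma\|f\|_*\|g\|_*$.*

*Proof.* Define
$$X_f=\Big(\sqrt{1-\gamma}\,\bar f,\ \tfrac12\sqrt{1+\gamma}\,\dot f\Big)\in\mathbb R^2 .$$
Expanding gives $Q(f,g)=X_f\cdot X_g$. Since $fg'-f'g=\bar f\dot g-\dot f\bar g$, it also gives
$$\det(X_f,X_g)=\frac w2(fg'-f'g)=\frac w\gamma K(f,g).$$
The first claim follows from $|\det(X_f,X_g)|\le|X_f||X_g|$, and the second from the Cauchy–Schwarz inequality. ∎

## Appendix B: Upper bounds

In this appendix, unmarked norms, inner products and adjoints refer to $\langle\cdot,\cdot\rangle_*$, and $\operatorname{Proj}$ is the projection onto $\mathcal F$ in this inner product. By the Riesz representation theorem, there are a function $c$ and a linear operator $C$ such that
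$$\langle c,f\rangle=\mathbb E[Rf],\qquad \gamma\langle Cu,f\rangle=w\,\mathbb E\,K(u,f).$$
The antisymmetry of $K$ gives $C^*=-C$, and Theorem 3.1.1 gives $\|C\|\le1$. Equation (5) now reads
$$\mathbb E\,\ell_j(f)=\tfrac12\|f\|^2-\langle W_j,f\rangle,\qquad W_j=(1-w)u_{j-1}-\gamma Cu_j+wc. \tag{10}$$
The minimizer over $\mathcal F$ is therefore $\operatorname{Proj}W_j$.

### B.1 Leapfrog value iteration

**Theorem 4.1.1.** *If $\|f_j-\operatorname{Proj}W_j\|\le\eta$ for all $j$, then (7) holds. If also $0\in\mathcal F$, then (8) holds.*

*Proof.* Put $W=(1-w)v_{\mathcal F}-\gamma Cv_{\mathcal F}+wc$. Multiplying (1) by $w$ and using (4) gives
$$\langle W-v_{\mathcal F},\,f-v_{\mathcal F}\rangle\le0\qquad\text{for all }f\in\mathcal F,$$
so that $v_{\mathcal F}=\operatorname{Proj}W$.

For a pair of functions, define
$$N(x,y)^2=\|x\|^2+\|y\|^2-2\langle x,Cy\rangle=\|x-Cy\|^2+\|y\|^2-\|Cy\|^2 .$$
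Since $\|C\|\le1$, this quadratic form is non-negative. Hence $N$ is a seminorm, and $\|x-Cy\|\le N(x,y)$. Let $e_j=u_j-v_{\mathcal F}$ and $N_j=N(\rho e_{j-1},e_j)$. Because $e_0=e_1=-v_{\mathcal F}$ and $C^*=-C$,
$$N_1=\sqrt{1+\rho^2}\,\|v_{\mathcal F}\|.$$

Now fix $j$ and write
$$x=\rho e_{j-1},\qquad y=e_j,\qquad g=\frac{\operatorname{Proj}W_j-v_{\mathcal F}}{\gamma},\qquad \xi=f_j-\operatorname{Proj}W_j .$$
By (3), $W_j-W=\gamma(x-Cy)$. Projections onto closed convex sets are firmly non-expansive, so
$$\|g\|^2\le\langle g,\,x-Cy\rangle. \tag{11}$$
In particular $\|g\|\le N_j$, and therefore
$$\|f_j-v_{\mathcal F}\|\le\gamma N_j+\eta. \tag{12}$$

Equations (6) and (3) give $e_{j+1}=\rho(2g-x)+(1+\rho^2)\xi$, that is,
$$(\rho e_j,\,e_{j+1})=\rho\,(y,\,2g-x)+\big(0,\,(1+\rho^2)\xi\big).$$
Using $C^*=-C$ and then (11),
$$\begin{aligned}N(y,2g-x)^2&=\|y\|^2+\|2g-x\|^2+2\langle Cy,\,2g-x\rangle\\&=N(x,y)^2+4\big(\|g\|^2-\langle g,\,x-Cy\rangle\big)\ \le\ N_j^2 .\end{aligned}$$
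The triangle inequality for $N$ yields $N_{j+1}\le\rho N_j+(1+\rho^2)\eta$. Iterating this and inserting the result into (12) gives
$$\|f_T-v_{\mathcal F}\|\le\gamma\rho^{T-1}\sqrt{1+\rho^2}\,\|v_{\mathcal F}\|+\Big(\frac{\gamma(1+\rho^2)}{1-\rho}+1\Big)\eta,$$
which is (7) by (3).

If $0\in\mathcal F$, then (1) with $f=0$ gives
$$\|v_{\mathcal F}\|^2\le\mathbb E[Rv_{\mathcal F}]\le\|r\|_\pi\|v_{\mathcal F}\|_\pi .$$
Since $\|\cdot\|_\pi\le\|\cdot\|/\sqrt{1-\gamma}$, it follows that $\|v_{\mathcal F}\|\le\|r\|_\pi/\sqrt{1-\gamma}$. Inserting this into (7) and converting the norm on the left gives (8). ∎

### B.2 A single loss

**Theorem 4.1.2.** *For $\delta=\lambda/(100\Lambda)$, the loss (9) is strictly convex, and its minimizer has relative error at most $2\rho^T/\sqrt{1+\rho^2}+\lambda$.*

*Proof.* Solving (6) gives
$$u_{j+1}=(1+\rho^2)\big(f_j-\rho^2f_{j-2}+\rho^4f_{j-4}-\cdots\big),$$
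where the sum runs over positive indices. All coefficients have absolute value at most $2$. By Appendix A, for $i<j$ the term of $\ell_j(f_j)$ that is bilinear in $f_i$ and $f_j$ is therefore at most $4|X_{f_i}||X_{f_j}|$ in absolute value.

Put $a_j=\delta^{j/2}|X_{f_j}|$. Since $\sqrt\delta\le1/10$, the quadratic part of $\ell$ is at least
$$\frac12\sum_ja_j^2-4\sum_{i<j}\delta^{(j-i)/2}a_ia_j\ \ge\ \Big(\frac12-\frac{4\sqrt\delta}{1-\sqrt\delta}\Big)\sum_ja_j^2\ \ge\ \frac1{18}\sum_ja_j^2 .$$
Thus $\ell$ is strictly convex. Its expectation is strongly convex and has a unique minimizer $(f_1,\dots,f_T)$.

By (10), $W_j=wc+\sum_{i<j}G_{ji}f_i$ for operators with $\|G_{ji}\|\le4$. Setting the gradient with respect to $f_j$ to zero and dividing by $\delta^j$ gives
$$f_j-W_j=\sum_{l>j}\delta^{\,l-j}G_{lj}^*f_l .$$
Let $Z=\max_j\|f_j\|$. The minimizer is then a run of LVI on $\mathcal F=L^2(\pi)$ with $\eta=4\delta Z/(1-\delta)$, so that $\Lambda\eta\le\lambda Z/20$.

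Applying (7) to every $j\le T$ gives $Z\le3\|v\|+Z/20$, and hence $Z\le4\|v\|$. It follows that $\Lambda\eta\le\lambda\|v\|$, and (7) gives the claim. ∎

## Appendix C: Lower bounds

### C.1 Rational functions with real poles

**Lemma C.1.1.** *Let $q=p/d$, where $p$ and $d$ are complex polynomials of degree at most $T$ and all zeros of $d$ are real. Suppose that $|q|\le\varepsilon$ on $(-1,1)$ and that $q(-i/x)=1$ for some $x>0$. Then*
$$\varepsilon\ge\sigma^T,\qquad\text{where }\ \sigma=\frac{x}{1+\sqrt{1+x^2}} .$$

*Proof.* After cancelling common factors, $q$ has at most $T$ poles on the Riemann sphere, counted with multiplicity. They are real or infinite, and by boundedness none lies in $[-1,1]$.

The map $t(\zeta)=(\zeta+\zeta^{-1})/2$ takes the unit disc conformally onto the complement of $[-1,1]$ in the sphere, and takes the unit circle onto $[-1,1]$. It also satisfies $t(i\sigma)=-i/x$. The poles of $q$ correspond to points $a_1,\dots,a_L\in(-1,1)$ with $L\le T$. The function
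$$q(t(\zeta))\prod_{l=1}^L\frac{\zeta-a_l}{1-a_l\zeta}$$
is holomorphic on the closed disc and has modulus at most $\varepsilon$ on the circle. The maximum principle at $\zeta=i\sigma$ gives
$$\varepsilon\ge\prod_{l=1}^L\sqrt{\frac{\sigma^2+a_l^2}{1+a_l^2\sigma^2}}\ge\sigma^L\ge\sigma^T. \qquad ∎$$

The lemma is applied together with the following fact. If $H_0$ is positive definite and $H_1$ is Hermitian, then
$$\det(H_0+tH_1)=\det H_0\prod_l(1+t\lambda_l), \tag{13}$$
where the $\lambda_l$ are the eigenvalues of the Hermitian matrix $H_0^{-1/2}H_1H_0^{-1/2}$. All zeros of (13) are therefore real.

### C.2 Regular schemes

**Theorem 4.2.1.** *A regular scheme with $T$ outputs and accuracy $\varepsilon$, in either norm, satisfies $\varepsilon\ge\rho^T$.*

*Proof.* **The chains.** Fix a complex number $z$ with $|z|<1$. For large enough $n\ge3$, it lies in the interior of the convex hull of the $n$-th roots of unity. Let $\chi(s)=e^{2\pi is/n}$ on $\mathbb Z_n$. Choose a strictly positive distribution $\nu$ with $\sum_a\nu(a)\chi(a)=z$, and set $P(s,s')=\nu(s'-s)$. The stationary distribution is uniform, and
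$$P\chi=z\chi,\qquad P^\top\chi=\bar z\chi .$$

For a small real number $\tau$, use the rewards
$$R(s,s')=\frac{\tau\operatorname{Re}\chi(s)}{nP(s,s')} .$$
Then $\mathbb E[R\mid s]=\tau\operatorname{Re}\chi(s)$ and $\mathbb E[R\mid s']=0$. The value function is $v=\tau\operatorname{Re}\big(\chi/(1-\gamma z)\big)$.

**Zero reward.** At $\tau=0$, the outputs equal a constant vector $\theta^0$ that does not depend on $n$ or $\nu$. This follows by induction over the stages. If the earlier outputs are constant, the objective of a stage is invariant under rotations of $\mathbb Z_n$, so its unique minimizer is constant too. On constant functions the objective equals $\ell(\theta,0,\theta)$, which does not involve the chain. Moreover, the accuracy condition gives $\psi(\theta^0)=0$.

**Small reward.** For each output $j$, let $\ell$ be the loss of its stage. The first-order condition at a state $x$ is
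$$\mathbb E[\partial_{\theta_j}\ell\mid s=x]+\mathbb E[\partial_{\theta_j'}\ell\mid s'=x]=0 .$$
By regularity and the implicit function theorem, applied stage by stage, the outputs are differentiable in $\tau$ at $0$. Their derivative $h:\mathbb Z_n\to\mathbb R^T$ is the unique solution of
$$A\,h(x)+D^+(Ph)(x)+D^-(P^\top h)(x)=b\operatorname{Re}\chi(x). \tag{14}$$
Here, with all derivatives evaluated at $(\theta^0,0,\theta^0)$,
$$A_{jl}=\partial_{\theta_j}\partial_{\theta_l}\ell+\partial_{\theta_j'}\partial_{\theta_l'}\ell,\qquad D^+_{jl}=\partial_{\theta_j}\partial_{\theta_l'}\ell,\qquad D^-_{jl}=\partial_{\theta_j'}\partial_{\theta_l}\ell,\qquad b_j=-\partial_{\theta_j}\partial_R\ell .$$
The term involving $\partial_{\theta_j'}\partial_R\ell$ vanishes because $\mathbb E[R\mid s']=0$. These real coefficients are the same for all the chains considered.

The $T\times T$ matrix
$$H(z)=A+zD^++\bar zD^-$$
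is block lower triangular, with one diagonal block for each stage. Each diagonal block is Hermitian, because within a stage $A$ is symmetric and $D^-$ is the transpose of $D^+$. It is also positive definite, since it represents the Hessian of that stage on complex functions of the form $\xi\chi$ with a constant vector $\xi$.

Equation (14) is thus solved by $h=\operatorname{Re}\big(H(z)^{-1}b\,\chi\big)$, and
$$\hat v=\tau\operatorname{Re}\big(\phi(z)\chi\big)+o(\tau),\qquad \phi(z)=\nabla\psi(\theta^0)^\top H(z)^{-1}b .$$
For every complex number $a$,
$$\|\operatorname{Re}(a\chi)\|_\pi^2=\tfrac12|a|^2,\qquad\|\operatorname{Re}(a\chi)\|_*^2=\tfrac12|a|^2(1-\gamma\operatorname{Re}z).$$
Letting $\tau\to0$ in the accuracy condition therefore gives, for either norm,
$$\big|1-(1-\gamma z)\phi(z)\big|\le\varepsilon\qquad\text{for all }|z|<1. \tag{15}$$

**Restriction to a chord.** Put $z=\gamma+iwt$ with $t\in(-1,1)$. Then $H(z)$ is an affine function of $t$, and its determinant $d(t)$ has degree at most $T$. Applying (13) to each diagonal block shows that $d$ has only real zeros.

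By Cramer's rule, $\phi=p_1(t)/d(t)$ with $\deg p_1\le T-1$. The expression inside the modulus in (15) becomes
$$q(t)=\frac{d(t)-(w^2-i\gamma wt)\,p_1(t)}{d(t)} .$$
Its numerator has degree at most $T$, and $q(-iw/\gamma)=1$. Lemma C.1.1 applies with $x=\gamma/w$, for which $\sigma=\rho$. ∎

### C.3 Uncoupled schemes

**Theorem 4.2.2.** *A regular uncoupled scheme with $S$ stages and accuracy $\varepsilon$, in either norm, satisfies $\varepsilon\ge\gamma^S$.*

*Proof.* In the notation of Appendix C.2, the diagonal blocks of $D^+$ and $D^-$ vanish. Thus $H(z)$ is the sum of a constant invertible block diagonal matrix and a strictly block lower triangular matrix that is affine in $z$ and $\bar z$. The Neumann series for its inverse has at most $S$ terms. Hence $\phi$ is a polynomial in $z$ and $\bar z$ of total degree at most $S-1$.

By continuity, (15) extends to $|z|=1$, where $\bar z=1/z$. This substitution turns $1-(1-\gamma z)\phi$ into a Laurent polynomial $q(z)$ with no power above $z^S$ and with $q(1/\gamma)=1$. The function $q(z)/z^S$ is holomorphic for $|z|\ge1$, including at infinity. The maximum principle at $z=1/\gamma$ gives $\gamma^S\le\varepsilon$. ∎

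### C.4 State-aware losses

**Theorem 4.2.3.** *A regular state-aware loss with accuracy $\varepsilon$ on positive doubly stochastic matrices satisfies, for $8\le m\le n$,*
$$k\ge\frac n{64}\min\Big\{m,\ \frac{8\log(1/\varepsilon)}{\log(6m/\gamma)}\Big\}.$$

*Proof.* Assume that $k\le nm/64$, since otherwise there is nothing to prove.

**Perturbations that preserve the minimizer.** Form $B=\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks of $m$ states. Let $P_0$ be the average of two chains. The first jumps uniformly among all states. The second jumps uniformly within the current block and fixes the states outside all blocks. Then $P_0$ is positive and doubly stochastic, and its entries within blocks exceed $\beta=1/(2m)$.

Let $U_l$ be the space of vectors that are supported on block $l$ and sum to zero. It has dimension $m-1$, and $P_0U_l=0$. Let $\mathcal A$ be the space of real antisymmetric matrices that are direct sums of maps $U_l\to U_l$, extended by zero on the orthogonal complement.

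Let $\theta^0$ be the minimizer for $P_0$ and zero reward. The gradient of the expected loss at $\theta^0$ has $k$ components and is linear in $P$. The matrices $E\in\mathcal A$ that leave it unchanged therefore form a subspace $\mathcal E$ of codimension at most $k$.

If $E\in\mathcal E$ and $\|E\|_{\rm op}\le\beta$, then $P_t=P_0+tE$ is positive and doubly stochastic for $|t|\le1$. For zero reward, $\theta^0$ is a critical point at every such $t$. The set of $t$ for which it is the minimizer is closed by continuity, and is open by the local uniqueness in the implicit function theorem. It is thus all of $[-1,1]$.

**A perturbation with a repeated eigenvalue.** Choose $E$ to be an extreme point of the compact convex set $\{E\in\mathcal E:\|E\|_{\rm op}\le\beta\}$. Let $U_l'\subseteq U_l$ be the $E$-invariant subspace belonging to singular values below $\beta$, and let $d_l=\dim U_l'$.

No non-zero $X\in\mathcal E$ can be supported on $\bigoplus_lU_l'$, since otherwise $E\pm\tau X$ would be feasible for small $\tau$. Hence $\sum_l\binom{d_l}{2}\le k$. By the Cauchy–Schwarz inequality, the average of the $d_l$ is at most
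$$1+\sqrt{2k/B}\le1+m/4 .$$
On the orthogonal complement of $U_l'$ in $U_l$, the eigenvalues of $E$ are $\pm i\beta$ in equal numbers. The eigenvalue $i\beta$ therefore has multiplicity
$$n'\ge\frac B2\Big(\frac{3m}4-2\Big)\ge\frac{Bm}{4}\ge\frac n8 .$$
Let the columns of $V\in\mathbb C^{n\times n'}$ be an orthonormal basis of its eigenspace. Then $(I-\gamma P_t)V=(1-i\gamma\beta t)V$.

**Small reward.** For $y\in\mathbb R^n$, use $R(s,s')=\tau y(s)/(nP_t(s,s'))$, so that $r=\tau y$. At $\theta^0$ and $\tau=0$, the Hessian of the expected loss is a positive definite $k\times k$ matrix $H(t)$ that is affine in $t$. The derivative of the gradient with respect to $\tau$ is
$$\frac1{n^2}\sum_{s,s'}y(s)\,\partial_R\nabla_\theta\ell(\theta^0;s,0,s')=:-Gy,$$
which does not depend on $t$.

With $\Psi=D\psi(\theta^0)$, the implicit function theorem gives $\hat v=\tau\,\Psi H(t)^{-1}Gy+o(\tau)$. Since $y$ is arbitrary, the accuracy condition implies
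$$\big\|I-\Psi H(t)^{-1}G(I-\gamma P_t)\big\|_{\rm op}\le\varepsilon .$$
Compress this matrix to the range of $V$ and take the determinant. By Sylvester's determinant identity, the result is
$$q(t)=\det\big(I-(1-i\gamma\beta t)V^*\Psi H(t)^{-1}GV\big)=\frac{\det\big(H(t)-(1-i\gamma\beta t)\,GVV^*\Psi\big)}{\det H(t)},$$
and $|q|\le\varepsilon^{n'}$ on $(-1,1)$.

The numerator and denominator have degree at most $k$, the denominator has only real zeros by (13), and $q(-i/(\gamma\beta))=1$. Lemma C.1.1 applies with $x=\gamma\beta$, for which $\sigma\ge\gamma/(6m)$. It gives $\varepsilon^{n'}\ge(\gamma/(6m))^k$, and therefore
$$k\ge\frac n8\cdot\frac{\log(1/\varepsilon)}{\log(6m/\gamma)}. \qquad ∎$$

## References

Akian, M., Gaubert, S., Qu, Z., & Saadi, O. (2022). Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. *SIAM Journal on Matrix Analysis and Applications, 43*(1).

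Arjevani, Y., Shalev-Shwartz, S., & Shamir, O. (2016). On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research, 17*.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Barnard, E. (1993). Temporal-difference methods and Markov models. *IEEE Transactions on Systems, Man, and Cybernetics, 23*(2).

Bertsekas, D. P. (2011). Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control, 56*(9).

Brandfonbrener, D., & Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.

Chen, L., & Wei, J. (2023). Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv preprint.

Concus, P., & Golub, G. H. (1976). A generalized conjugate gradient method for nonsymmetric systems of linear equations. In *Computing Methods in Applied Sciences and Engineering*. Springer.

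Dai, B., Shaw, A., Li, L., Xiao, L., He, N., Liu, Z., Chen, J., & Song, L. (2018). SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*.

De Asis, K., Chan, A., Pitis, S., Sutton, R. S., & Graves, D. (2020). Fixed-horizon temporal difference methods for stable reinforcement learning. *AAAI*.

Feng, Y., Li, L., & Liu, Q. (2019). A kernel loss for solving the Bellman equation. *NeurIPS*.

Frongillo, R., & Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika, 108*(4).

Frongillo, R., Kash, I. A., & Becker, S. (2016). Open problem: Property elicitation and elicitation complexity. *COLT*.

Goyal, V., & Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Operations Research, 71*(2).

Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009.

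Layton, W., & Trenchea, C. (2012). Stability of two IMEX methods, CNLF and BDF2-AB2, for uncoupling systems of evolution equations. *Applied Numerical Mathematics, 62*(2).

Lee, J., & Ryu, E. K. (2023). Accelerating value iteration with anchoring. *NeurIPS*.

Li, T., Lan, G., & Pananjady, A. (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM Journal on Mathematics of Data Science, 5*(1).

Liu, R., & Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *ICML*.

Munos, R., & Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research, 9*.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Rakhsha, A., Wang, A., Ghavamzadeh, M., & Farahmand, A. (2022). Operator splitting value iteration. *NeurIPS*.

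Seabrook, E., & Wiskott, L. (2024). What is the relation between slow feature analysis and the successor representation? arXiv:2409.16991.

Sutton, R. S., & Barto, A. G. (2018). *Reinforcement Learning: An Introduction* (2nd ed.). MIT Press.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., & Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.

Vincent, T., Palenicek, D., Belousov, B., Peters, J., & D'Eramo, C. (2025). Iterated Q-network: Beyond one-step Bellman updates in deep reinforcement learning. *Transactions on Machine Learning Research*.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain* (5th ed.). American Mathematical Society.

Widlund, O. (1978). A Lanczos method for a class of nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis, 15*(4).

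Wiskott, L., & Sejnowski, T. J. (2002). Slow feature analysis: Unsupervised learning of invariances. *Neural Computation, 14*(4).
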